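\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tran}{^{\top}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}[1]{\,\mathrm{d}#1}

\title{Relaxation and cyclic monotonicity\\ by a sum of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elementary proof is given of the theorem of Chaffey, van Waarde and Sepulchre which characterizes stable relaxation systems by cyclic monotonicity of the Hankel operator. Perturbing the Hankel kernel from $g(t+\tau)$ to $g(t+\tau-t\tau/T)$ turns the Taylor series of a completely monotonic impulse response into a sum of squares. The converse is an integration by parts. The proof covers multivariable, nonminimal systems, and needs neither realization theory nor Bernstein's theorem.
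\end{abstract}

\section{Introduction}

A relaxation system is an LTI system whose impulse response is completely monotonic: its successive derivatives alternate in sign. The impedance of an RC circuit is the standard example. Two classical results underlie the theory of these systems. Bernstein's theorem \cite{Bernstein} expresses the impulse response as a positive mixture of exponentials, and the realization theory of Willems \cite{Willems} provides a symmetric state space model.

Chaffey, van Waarde and Sepulchre \cite[Thm.~5]{CWS} found a characterization of a different kind. Apart from a sign condition on the feedthrough, a stable system is a relaxation system exactly when its Hankel operator is cyclic monotone. Cyclic monotonicity is the property which singles out gradients of convex functions \cite{Rockafellar}, so their theorem explains why the stored energy is a convex functional of the past input. The result has since been extended to spatially invariant systems \cite{DSS}, and is part of the background to recent work on nonlinear relaxation \cite{SS}.

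The proofs known to us first determine the structure of the system. In \cite{CWS}, necessity is deduced from the existence of a symmetric realization. Sufficiency passes through a minimal realization, its reciprocity matrix, an inertia argument for passivity and a further realization theorem from \cite{Willems}. Both directions invoke Asplund's theorem on numerical ranges \cite{Asplund}. A compact state space treatment is given in \cite[\S2]{SSC}, but it defines relaxation through the reciprocity matrix and refers to \cite{Willems} for the link with complete monotonicity. For scalar systems, there is also the work of Yafaev on sign-definite Hankel operators \cite{YafaevFinite,YafaevCriteria}. A scalar Hankel operator is positive exactly when its kernel is the Laplace transform of a positive measure (see \cite{Widder} and \cite[\S5]{YafaevQuasi}), and combining this representation theorem with Bernstein's gives the equivalence.

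In this paper, we pass directly between the signs of the derivatives and the sign of the operator. No realization, modal expansion or representing measure is constructed. The key is the factorization
\begin{equation}\label{eq:factor}
t+\tau-\frac{t\tau}{T}=T-T\Big(1-\frac tT\Big)\Big(1-\frac\tau T\Big).
\end{equation}
The left side tends to the Hankel argument $t+\tau$ as $T\to\infty$. The right side, inserted in a Taylor series about $T$, separates the variables $t$ and $\tau$ in every term. The whole proof uses only calculus, Fubini's theorem and dominated convergence, and none of the results cited above is assumed.

The idea of expanding a completely monotonic function about a distant point comes from proofs of Bernstein's theorem. The closest is that of Feller \cite[\S XIII.4]{Feller}, who expands $g(T-Te^{-t/T})$ and applies the continuity theorem for Laplace transforms of measures; see also \cite{Dubuc}. What we add is the two-variable substitution \eqref{eq:factor}, which yields positivity of the operator at once and leaves only a limit of real numbers to take. The converse rests on the classical fact that a positive kernel stays positive when differentiated equally often in both variables. For scalar Hankel kernels, differentiating twice and then integrating once also appears in \cite[Thm.~3.2]{BG}.

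Section~\ref{sec:prelims} collects the definitions and describes the cyclic monotone linear operators. Section~\ref{sec:main} proves the theorem. Section~\ref{sec:storage} recovers from it the storage functional of \cite{CWS,Willems}, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelims}

For a real matrix, or a bounded linear operator $L$ on a real Hilbert space, we write $L\succeq0$ if $L$ is self-adjoint \emph{and} $\ip{u}{Lu}\ge0$ for all $u$.

\subsection{Impulse responses and Hankel operators}

Throughout, the system is
\begin{equation}\label{eq:system}
\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with $x(t)\in\R^n$ and $u(t),y(t)\in\R^m$. The matrix $A$ is Hurwitz, and minimality is not required. Put $g(t):=Ce^{At}B$ and
\[
g_k(t):=(-1)^kg^{(k)}(t)=C(-A)^ke^{At}B,\quad k=0,1,\ldots
\]
Each $g_k$ decays exponentially. In particular, there are $M,\alpha>0$ with $\|g(t)\|\le Me^{-\alpha t}$ for $t\ge0$, and
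\begin{equation}\label{eq:down}
g_k(t)=\int_t^\infty g_{k+1}(s)\dd{s}.
\end{equation}
The power series of $e^{-Ar}$ gives, for each $T$,
\begin{equation}\label{eq:taylor}
g(T-r)=\sum_{k=0}^\infty\frac{r^k}{k!}\,g_k(T),
\end{equation}
uniformly for $r$ in bounded sets.

Let $L_2^m$ be the space of square integrable signals $[0,\infty)\to\R^m$, with $\ip{u}{w}:=\int_0^\infty u(t)\tran w(t)\dd{t}$. The \emph{Hankel operator} of \eqref{eq:system} acts on $L_2^m$ by
\[
(\Gamma_gu)(t):=\int_0^\infty g(t+\tau)u(\tau)\dd{\tau}.
\]
It is bounded, since its kernel is square integrable. In \cite{CWS}, the operator is written with $g+D\delta$ in place of $g$. The impulse contributes nothing for $t>0$, so the operator on $L_2^m$ is the same.

\subsection{Relaxation}

\begin{definition}\label{def:relaxation}
We call \eqref{eq:system} a \emph{relaxation system} if $D\succeq0$ and, for every $t\ge0$, $g(t)$ is symmetric and $g_k(t)\succeq0$ for all $k\ge1$.
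\end{definition}

This is the definition used in \cite{CWS}. By \eqref{eq:down} with $k=0$, its conditions on $g$ are equivalent to
\begin{equation}\label{eq:cm}
g_k(t)\succeq0\quad\text{for all }k\ge0\text{ and }t\ge0.
\end{equation}

\subsection{Cyclic monotonicity}

\begin{definition}
An operator $L$ on a real Hilbert space is \emph{cyclic monotone} if every finite cycle $u_0,u_1,\ldots,u_N=u_0$ satisfies
\begin{equation}\label{eq:cycle}
\sum_{i=0}^{N-1}\ip{Lu_i}{u_i-u_{i+1}}\ge0.
\end{equation}
\end{definition}

The next lemma is well known, and is derived in \cite{CWS} from Asplund's theorem. We include the direct argument, which is the familiar one that a conservative field does no work around a loop.

\begin{lemma}\label{lem:cyclic}
A bounded linear operator $L$ is cyclic monotone if and only if $L\succeq0$.
\end{lemma}

\begin{proof}
If $L\succeq0$, the sum in \eqref{eq:cycle} equals $\frac12\sum_i\ip{L(u_i-u_{i+1})}{u_i-u_{i+1}}$, which is nonnegative.

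Conversely, the cycle $u,0,u$ gives $\ip{Lu}{u}\ge0$. Given $u$ and $w$, let $\gamma(\theta):=u\cos\theta+w\sin\theta$ and take $u_i=\gamma(2\pi i/N)$. As $N\to\infty$, \eqref{eq:cycle} becomes
\[
0\le-\int_0^{2\pi}\ip{L\gamma}{\gamma'}\dd{\theta}
=\pi\big(\ip{Lw}{u}-\ip{Lu}{w}\big).
\]
Exchanging $u$ and $w$ shows that $L$ is self-adjoint.
\end{proof}

\section{Relaxation and cyclic monotonicity}\label{sec:main}

We can now prove the theorem, in the generality in which it is stated in \cite{CWS}.

\begin{theorem}[{\cite[Thm.~5]{CWS}}]\label{thm:main}
Let $A$ be Hurwitz. Then \eqref{eq:system} is a relaxation system if and only if $\Gamma_g$ is cyclic monotone and $D=D\tran\succeq0$.
\end{theorem}

\begin{proof}
The condition on $D$ is common to both sides. By Lemma~\ref{lem:cyclic}, we must show that \eqref{eq:cm} is equivalent to $\Gamma_g\succeq0$.

Suppose first that \eqref{eq:cm} holds. Since $g$ is symmetric, $\Gamma_g$ is self-adjoint by Fubini's theorem. For $T>0$, substituting \eqref{eq:factor} into \eqref{eq:taylor} gives
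\begin{multline}\label{eq:kernel}
g\Big(t+\tau-\frac{t\tau}{T}\Big)\\
=\sum_{k=0}^\infty\frac{T^k}{k!}\Big(1-\frac tT\Big)^k\Big(1-\frac\tau T\Big)^kg_k(T),
\end{multline}
uniformly on the square $[0,T]^2$. Let $u\in L_2^m$, and put $\xi_k:=\int_0^T(1-t/T)^ku(t)\dd{t}$. As $u$ is integrable on $[0,T]$, we may integrate term by term:
\begin{multline}\label{eq:sos}
\int_0^T\!\!\int_0^Tu(t)\tran g\Big(t+\tau-\frac{t\tau}{T}\Big)u(\tau)\dd{\tau}\dd{t}\\
=\sum_{k=0}^\infty\frac{T^k}{k!}\,\xi_k\tran g_k(T)\,\xi_k\ \ge\ 0.
\end{multline}
On the square, $t\tau/T\le\min(t,\tau)\le(t+\tau)/2$. The integrand is therefore bounded in modulus by
\[
Me^{-\alpha(t+\tau)/2}\,|u(t)|\,|u(\tau)|,
\]
which is independent of $T$ and integrable on $[0,\infty)^2$. By dominated convergence, the left side of \eqref{eq:sos} tends to $\ip{u}{\Gamma_gu}$ as $T\to\infty$. Hence $\Gamma_g\succeq0$.

Suppose now that $\Gamma_g\succeq0$, and fix $k\ge0$ and $s\ge0$. For $\varepsilon>0$, let $\phi\ge0$ be a smooth scalar function with integral $1$ and compact support in $(s/2,\,s/2+\varepsilon)$, and put
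\[
G_\varepsilon:=\int_0^\infty\!\!\int_0^\infty\phi(t)\phi(\tau)\,g_{2k}(t+\tau)\dd{\tau}\dd{t}.
\]
Integrating by parts $k$ times in each variable gives
\[
a\tran G_\varepsilon b=\ip{\phi^{(k)}a}{\Gamma_g(\phi^{(k)}b)}\quad\text{for all }a,b\in\R^m.
\]
The right side is symmetric in $a$ and $b$, and nonnegative when $a=b$, so $G_\varepsilon\succeq0$. Since $G_\varepsilon$ is an average of the values of $g_{2k}$ on $[s,s+2\varepsilon]$, letting $\varepsilon\to0$ gives $g_{2k}(s)\succeq0$. This proves \eqref{eq:cm} for all even indices, and the odd indices follow from \eqref{eq:down}.
\end{proof}

The following example is not needed for the proof, but gives a physical reading of the squares in \eqref{eq:sos}.

\begin{example}
The impedance of a resistor $R$ in parallel with a capacitor $c$ has $g(t)=e^{-\lambda t}/c$, where $\lambda=1/(Rc)$. The sum in \eqref{eq:sos} is then
\[
\frac1c\sum_{k=0}^\infty e^{-\lambda T}\frac{(\lambda T)^k}{k!}\,\xi_k^2.
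\]
The weights form a Poisson distribution with mean $\lambda T$. If $T\to\infty$ with $k/T\to\lambda$, then $\xi_k$ tends to $q=\int_0^\infty e^{-\lambda t}u(t)\dd{t}$, the charge left on the capacitor by the past current. The sum itself tends to $\ip{u}{\Gamma_gu}=q^2/c$, which is twice the stored energy.
\end{example}

\section{The intrinsic storage}\label{sec:storage}

The second result of \cite{CWS} is that the quadratic form of $\Gamma_g$ is a storage, namely the one identified in \cite[\S10]{Willems}. For completeness, we derive its dissipation inequality from Theorem~\ref{thm:main}. As in \cite{CWS}, the sign of the dissipation comes from applying the theorem to $-g'$. We compute with the dual system (see \cite[\S2.1]{SSC}), so that the input need not be differentiable.

Let $\bar u\in L_2(\R,\R^m)$ be an input, and let $\bar y$ be the output of \eqref{eq:system} started from rest at time $-\infty$. The past input at time $t$ is the signal $u_t\in L_2^m$ given by $u_t(\tau):=\bar u(t-\tau)$.

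\begin{corollary}
Let \eqref{eq:system} be a relaxation system with $A$ Hurwitz. Then $V(u):=\frac12\ip{u}{\Gamma_gu}$ is nonnegative and convex, with gradient $\Gamma_g$, and for all $t_0\le t_1$,
\[
V(u_{t_1})-V(u_{t_0})\le\int_{t_0}^{t_1}\bar u(t)\tran\bar y(t)\dd{t}.
\]
\end{corollary}

\begin{proof}
Since $\Gamma_g\succeq0$, we have $V\ge0$ and
\[
V(u+w)=V(u)+\ip{\Gamma_gu}{w}+V(w),
\]
which gives convexity and identifies the gradient. Define
\begin{align*}
x(t)&:=\int_0^\infty e^{A\tau}Bu_t(\tau)\dd{\tau},\\
z(t)&:=\int_0^\infty e^{A\tran\tau}C\tran u_t(\tau)\dd{\tau}.
\end{align*}
These are locally absolutely continuous solutions of $\dot x=Ax+B\bar u$ and $\dot z=A\tran z+C\tran\bar u$. We have $\bar y=Cx+D\bar u$ and $V(u_t)=\frac12z(t)\tran x(t)$, and symmetry of $g$ gives $B\tran z=Cx$. Hence, for almost every $t$,
\begin{align*}
\frac{\mathrm d}{\mathrm dt}V(u_t)&=\bar u\tran Cx+z\tran Ax\\
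&=\bar u\tran\bar y-\bar u\tran D\bar u-\ip{u_t}{\Gamma_{g_1}u_t}.
\end{align*}
The function $g_1$ is the impulse response of $(A,B,-CA,0)$, which is a relaxation system by \eqref{eq:cm}. Theorem~\ref{thm:main} and Lemma~\ref{lem:cyclic} give $\Gamma_{g_1}\succeq0$. As $D\succeq0$, the derivative is at most $\bar u\tran\bar y$, and integrating completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The equivalence between relaxation and cyclic monotonicity follows from the expansion \eqref{eq:kernel} in one direction, and from integration by parts in the other. The state space model serves only to guarantee that the impulse response and its derivatives decay, and that its Taylor series converges to it. Both properties in the theorem are defined by input/output data, and the proof of their equivalence works with those data alone.

\end{document}
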